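\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand\calE{\mathcal{E}}
\newcommand\calA{\mathcal{A}}
\newcommand\calP{\mathcal{P}}
\newcommand\calF{\mathcal{F}}
\newcommand\calH{\mathcal{H}}
\newcommand\calL{\mathcal{L}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\sC{\mathsf{C}}
\newcommand\sD{\mathsf{D}}
\DeclareMathOperator{\osc}{osc}

\title{Discrete Mean Field Games with Noise: Convergence of\\
Symmetric Equilibrium Costs for Arbitrarily Patient Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
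We study $N$-player games of mean field type with finitely many states, in
continuous time. Rates and costs may depend on the population distribution.
The dynamics are noisy: the possible transitions form a fixed strongly
connected graph, on which the rates never vanish. We consider symmetric
equilibria in which a player reacts to her current state and to the whole
history of the population distribution. We prove that if $N$ is large and the
discount rate $\beta$ is small, \emph{with no relation between the two}, the
normalized cost of every such equilibrium is close to the cost of a
stationary, possibly randomized, mean field equilibrium. No monotonicity or
convexity is needed. In this class, no amount of patience restores the Folk
theorem. Conversely, suppose that the population dynamics forget their initial
condition, and let $\beta\to0$ before $N\to\infty$. Then the best mean field
cost is approached by $\eps$-perfect equilibria, and by exact equilibria if it
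is the cost of a strict mean field equilibrium. Under the Lasry--Lions
uniqueness conditions, normalized equilibrium costs converge to the mean field
value uniformly in $\beta\in(0,1]$. Examples show that convergence can fail if
costs are replaced by trajectories, or if the players move synchronously.
\end{abstract}

\section{Introduction}

Mean field games \cite{LL07,HMC06} replace a game with many players by a game
in which no single player has any influence. This is justified if the
equilibria of the $N$-player game approach mean field equilibria as $N$ grows.
Over a fixed horizon, much is known about this convergence problem, even when
the players observe each other. Under monotonicity it is solved by the master
equation, see \cite{CDLL} for diffusions and \cite{BC18,CP19} for finite state
spaces. Without monotonicity, Lacker \cite{Lacker} showed for non-degenerate
diffusions that every limit is a mean field equilibrium, provided that the
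latter is allowed to be random.

Doncel, Gast and Gaujal \cite{DGG} pointed out the conflict between this
picture and the Folk theorem of repeated games \cite{FM86}. They work with
finitely many states and with transition rates that may depend on the
population distribution. In their prisoner's dilemma, a collective punishment
sustains cooperation among any large number of players, whereas the only mean
field equilibrium is to defect. Hence equilibrium costs do not converge to the
mean field cost. They close by asking for which games and which classes of
strategies the mean field limit is valid.

Their example has no noise, so that one defection is seen at once. Noise hides
a single player when the discount rate $\beta$ is fixed and $N\to\infty$
\cite{Green,Sabourian,AS01}. The Folk theorem, however, concerns the opposite
order of limits. For fixed $N$, a lasting deviation can be detected
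statistically, and patient players care about what happens after the
detection. Arguments based on the small influence of one player do not cover
this regime. In fact, Cardaliaguet and Rainer \cite{CR20} proved a Folk
theorem for an ergodic differential game with non-degenerate noise and a
unique mean field equilibrium, using approximate equilibria that monitor
individual trajectories. Convergence for ergodic games is known for
distributed strategies \cite{LL07,Feleqi,ABC17} and, under displacement
monotonicity, for open-loop strategies \cite{TZ26}. For Markov strategies it
is listed as open in \cite{CR20}, and in \cite{CZ24} for finite state spaces.
For repeated games with individual noise, Sugaya and Wolitzky \cite{SW26} show
that collective punishments are ineffective unless patience is roughly
exponential in $N$. In discrete time, some such restriction is unavoidable
(Section~\ref{sec:sync}).

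We show that in continuous time no restriction on patience is needed. We take
the model of \cite{DGG}, assume that no possible transition can be switched
off, and allow symmetric strategies that depend on the current state of the
player, on the past of the population distribution and on public
randomization. This class contains the Markov strategies of \cite{DGG}. Let
$\Lambda=[\lambda_-,\lambda_+]$ be the set of costs of the stationary,
possibly randomized, mean field equilibria. Theorem~\ref{thm:main} says that
all normalized equilibrium costs are close to $\Lambda$ as soon as $N\ge N_0$
and $\beta\le\beta_0$, where \emph{$N_0$ does not depend on $\beta$}. Under
the Lasry--Lions uniqueness conditions, this gives convergence of costs
uniformly in $\beta\in(0,1]$. The theorem extends to long finite horizons and
to ergodic games. In particular it answers the finite-state question of
\cite{CZ24} for the costs of symmetric stationary equilibria.

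Our second result shows that the bound $\lambda_-$ is exact when the
population dynamics forget their initial condition, which is always the case
if the rates do not depend on the population. Sufficiently patient players can
then approach $\lambda_-$ by $\eps$-perfect equilibria, a class to which
Theorem~\ref{thm:main} also applies. They can do so by exact equilibria if
$\lambda_-$ is the cost of a strict mean field equilibrium
(Theorem~\ref{thm:best}). Where the Folk theorem would predict the social
optimum, the best outcome is therefore the best mean field equilibrium.

To prove Theorem~\ref{thm:main}, we restart the game from a history at which
the average continuation cost is almost extremal. There it cannot fluctuate
much. As it is hit by a number of jumps of order $N$ per unit of time, each
jump has almost no effect, and collective incentives disappear. That gradually
arriving information gives no incentives at an extreme payoff is an idea of
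Abreu, Milgrom and Pearce \cite{AMP91} and of Sannikov and Skrzypacz
\cite{SS07}, for repeated games. Here the players have states, and the
population follows non-linear controlled dynamics. We separate individual from
collective incentives by a coupling, and we show that the play after such a
history generates a stationary mean field equilibrium. The use of random
equilibria as limits follows \cite{Lacker}. Theorem~\ref{thm:best} combines
the classical use of promised values and random reversion to a worse
equilibrium \cite{APS90,AMP91} with an exponential barrier that keeps the
population close to a prescribed random flow.

Section~\ref{sec:model} defines the mean field game. Section~\ref{sec:conv}
proves the convergence of costs and returns to the prisoner's dilemma.
Section~\ref{sec:best} proves the converse, and shows that equilibrium
trajectories need not be those of mean field equilibria.
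Section~\ref{sec:finite} treats undiscounted costs and Section~\ref{sec:sync}
synchronous players.

\section{Discrete Mean Field Games with Noise}
\label{sec:model}

\subsection{Notations and Definitions}

\paragraph{States, actions, rates and costs}
The state space $\calE$ is finite and the action set $\calA$ is a compact
metric space. When the population distribution is $m\in\calP(\calE)$, a player
in state $i$ who uses action $a$ jumps to $j\ne i$ at rate $Q_{ija}(m)$ and
pays $c_{ia}(m)$ per unit of time. We set $Q_{iia}=-\sum_{j\ne i}Q_{ija}$. Two
assumptions are in force for all the continuous time games of the paper.
\begin{itemize}
\item[(A1)] $Q$ and $c$ are continuous in $(a,m)$, and $Q$ is Lipschitz in
$m$, uniformly in $a$.
\item[(A2)] There is a strongly connected directed graph $\Gamma$ on $\calE$
such that, for all $a$, $m$ and $i\neq j$, we have $Q_{ija}(m)>0$ if and only
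if $(i,j)\in\Gamma$.
\end{itemize}
Except in the examples, we normalize the costs so that $0\le c\le1$. The
letter $C$ denotes constants that depend only on the game, $|\cdot|$ is the
Euclidean norm, and $\osc f=\max f-\min f$.

A subscript $\alpha\in\calP(\calA)$ in place of $a$ denotes an average over
$a$. A \emph{decision rule} $\pi\in\calP(\calA)^{\calE}$ defines a rate matrix
$Q^\pi(m)=(Q_{ij\pi_i}(m))_{ij}$ and a vector $c^\pi(m)=(c_{i\pi_i}(m))_i$. We
write
\[
 b(m,\pi)=mQ^\pi(m),\qquad \bar c(m,\pi)=m\cdot c^\pi(m),\qquad
 H_{i\alpha}(m,p)=c_{i\alpha}(m)+\sum_jQ_{ij\alpha}(m)p_j .
\]
Adding a constant to all coordinates of $p$ does not change $H$.

\paragraph{Noise}
By compactness, the rates on $\Gamma$ lie in an interval $[\eta,\bar q]$ with
$\eta>0$. We can thus drive a player by two independent Poisson clocks per
edge. If she is at the origin of the edge, a \emph{forced} clock of rate
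$\eta$ always makes her cross it. A clock of rate $\bar q$ makes her cross it
with the probability that gives the required total rate.

Fix a state $k$ and list the edges of a spanning tree oriented towards $k$ by
decreasing depth. Suppose that, during an interval of length $u$, their forced
clocks ring once each in this order and no other clock of the player rings.
Then she ends in $k$, whatever her initial state and her actions. This event
has a probability $\rho(u)>0$ that is continuous in $u>0$ and does not depend
on $k$. It is independent of the past and of the clocks of the other players.
We set $\rho=\rho(1)$.

\paragraph{Flows}
A \emph{flow} on $\R^+$ or on $\R$ is a pair $(m,\pi)$, where $\pi(t)$ is a
measurable family of decision rules and $m(t)\in\calP(\calE)$ solves
$\dot m=b(m,\pi)$. We use locally uniform convergence for $m$, and weak
convergence on bounded time intervals for the measures $\pi_i(t)(da)\,dt$. Let
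$\Phi(t,u)$ be the transition matrix from time $t$ to time $u$ for the rates
$Q^\pi(m)$. As in \cite[Proposition~1]{DGG}, the Arzel\`a--Ascoli theorem and
uniqueness for the integral equations show that flows form a compact
metrizable space, on which $\Phi$ is continuous, locally uniformly in $(t,u)$.
The entries of $\Phi(t,u)$ are at least $\rho(u-t)$, so that
\begin{equation}\label{eq:doeblin}
 \osc\big(\Phi(t,u)f\big)\le(1-\rho)^{\lfloor u-t\rfloor}\osc f .
\end{equation}

\paragraph{Relative values}
For $\beta\ge0$, the \emph{relative value} of a flow is the vector
\begin{equation}\label{eq:p}
 p(t)=\int_t^\infty e^{-\beta(u-t)}\,\Phi(t,u)
 \big(c^\pi(m)-\bar c(m,\pi)\one\big)(u)\,du .
\end{equation}
The integrand has mean zero under $m(t)$, because $m(t)\Phi(t,u)=m(u)$. By
\eqref{eq:doeblin} it decays exponentially. Hence $|p_i|\le1/\rho$, and $p$
depends continuously on the flow, locally uniformly in $t$. Moreover
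\begin{equation}\label{eq:pdot}
 \dot p=\beta p-c^\pi(m)-Q^\pi(m)p+\bar c(m,\pi)\one .
\end{equation}

\paragraph{Mean field equilibria}
For a random flow, let $\calF_t$ be generated by its restriction to times up
to $t$. We use the version of $\pi(t)$ given by the limit of its averages over
$[t-1/n,t]$, with a fixed value when there is no limit. A player who uses an
$(\calF_t)$-progressive strategy $\pi^0$ against the flow has the conditional
law $x$ given by $\dot x=xQ^{\pi^0}(m)$ and $x(0)=m(0)$.

\begin{definition}[Mean field equilibria]
For $\beta>0$, a random flow on $\R^+$ is a \emph{$\beta$-equilibrium} if
$\pi^0=\pi$ minimizes $\E\int_0^\infty e^{-\beta t}x\cdot c^{\pi^0}(m)\,dt$.
The minimum is its cost.

A random flow on $\R$ whose law is invariant under time shifts is a
\emph{stationary equilibrium}, with cost $\lambda=\E\,\bar c(m(0),\pi(0))$, if
for every $\pi^0$,
\[
 \liminf_{T\to\infty}\frac1T\,\E\int_0^Tx\cdot c^{\pi^0}(m)\,dt\ \ge\ \lambda .
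\]
The set of the costs of stationary equilibria is denoted by $\Lambda$.
\end{definition}

Deterministic $\beta$-equilibria are the mean field equilibria of \cite{DGG}.
Stationary equilibria include the constant solutions of the ergodic mean field
game, the periodic ones with a uniform phase, and those that are driven by a
public random signal.

\subsection{A Local Characterization of Equilibria}

Let $\bar p(t)=\E[p(t)\mid\calF_t]$, in a progressive version. For stationary
flows we take $\beta=0$ in \eqref{eq:p} and a stationary version of $\bar p$.

\begin{lemma}\label{lem:local}
In both cases of the definition, the optimality of $\pi$ is equivalent to the
following condition:
\begin{equation}\label{eq:B}
 \pi_i(t)\text{ minimizes }\alpha\mapsto H_{i\alpha}(m(t),\bar p(t))
 \text{ for all }i,\qquad dt\otimes\PP\text{-a.e.}
\end{equation}
This condition is preserved by mixtures, limits in law and forward time
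shifts.
\end{lemma}

\begin{proof}
Differentiating $e^{-\beta t}x\cdot p$ and using \eqref{eq:pdot} gives, for
any $\pi^0$ and any $x(0)$,
\begin{equation}\label{eq:identity}
 \int_0^Te^{-\beta t}\big(x\cdot c^{\pi^0}(m)-\bar c\big)dt
 =\int_0^Te^{-\beta t}\sum_ix_i\big(H_{i\pi^0_i}-H_{i\pi_i}\big)(m,p)\,dt
 -\Big[e^{-\beta t}x\cdot p\Big]_0^T .
\end{equation}
After taking expectations we may replace $p$ by $\bar p$ in the integral.
Since $m(0)\cdot p(0)=0$ and $p$ is bounded, \eqref{eq:B} implies optimality.
Conversely, let $\pi^0_i$ be a measurable minimizer of $H_{i\cdot}(m,\bar p)$.
As $x_i(t)\ge\rho(t\wedge1)$, this strategy does strictly better than $\pi$
unless \eqref{eq:B} holds.

Next, \eqref{eq:B} is equivalent to
\begin{equation}\label{eq:closed}
 \E\Big[g\int_s^t\big(H_{i\pi_i(u)}-H_{ia}\big)(m(u),p(u))\,du\Big]\le0
\end{equation}
for all $i$ and $a$, all $s<t$ in the interior of the time interval, and all
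continuous functions $g\ge0$ of the flow up to time $s$. Indeed, by a monotone
class argument, \eqref{eq:closed} says that the predictable projection of the
integrand is non-positive a.e. We have $\calF_{u-}=\calF_u$, and countably
many actions $a$ suffice. The quantity inside the expectation is a continuous
function of the flow, and the last assertion follows.
\end{proof}

The shift-invariant laws that satisfy \eqref{eq:closed} form a compact convex
set, on which the cost $\E\int_0^1\bar c\,dt$ is continuous and affine. Thus
$\Lambda$ is a compact interval $[\lambda_-,\lambda_+]$. We shall see that it
is not empty.

\section{Convergence of Equilibrium Costs}
\label{sec:conv}

\subsection{The Game with $N$ Players}

\paragraph{Public strategies}
Let $X_n(t)$ be the state of Player~$n$ and let $M(t)$ be the empirical
distribution of the $N$ states. The initial states are arbitrary and
deterministic. The players may use a public signal, which is a Poisson process
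of any rate $R\ge0$ with independent marks, uniform on $[0,1]$. The
\emph{public history} $\calH_t$ consists of the past of $M$ and of the signal.

A \emph{public strategy} is an $(\calH_t)$-predictable decision rule $\pi(t)$.
When it is used, a player in state $i$ jumps to $j$ at rate
$q_{ij}=Q_{ij\pi_i}(M)$ and pays $c_i=c_{i\pi_i}(M)$. Costs are discounted at
rate $\beta>0$. The strategy is an \emph{equilibrium} if, when everybody uses
it, no player can lower her expected cost by any deviation, even one that uses
the past states of all the players.

\paragraph{Continuation costs}
Let $v_i$ be the expected discounted cost, from the current time on, of a
player in state $i$. It is a function of time and of the public history. We
split it into a collective and an individual part:
\[
 W=\sum_iM_iv_i,\qquad d_i=v_i-W,
\]
with the convention $v_i=W$ if $M_i=0$. The \emph{normalized cost} of the
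strategy is $\beta W(0)$.

For a function $F$ of time and history, let $F^{kl}$ be its value after an
additional jump $k\to l$ at the current time, and let $F^u$ be its value after
a signal with mark $u$. Put $\Delta^{kl}F=F^{kl}-F$ and $n_{kl}=NM_kq_{kl}$.
If $F$ is bounded and Lipschitz in time between events, then
$F-\int\calL F\,dt$ is a martingale, where
\[
 \calL F=\partial_tF+\sum_{(k,l)\in\Gamma}n_{kl}\,\Delta^{kl}F
 +R\int_0^1(F^u-F)\,du .
\]
Conditioning on the next event shows that this applies to $v$ and $W$, and
that
\begin{equation}\label{eq:Wd}
 \calL W=\beta W-\bar c,\qquad
 \calL d_i=\beta d_i-c_i+\bar c-\sum_{j\ne i}q_{ij}\big(d_j^{ij}-d_i^{ij}\big)
 \quad\text{if }M_i>0 .
\end{equation}
The last sum appears because one of the $NM_i$ players who may leave $i$ is
the player herself.

\paragraph{Perfect equilibria}
Let $Z^{ij}=\Delta^{ij}W$. For an occupied state $i$, set
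\begin{equation}\label{eq:bracket}
 B_{i\alpha}=c_{i\alpha}(M)+\sum_{j\ne i}Q_{ij\alpha}(M)\,\big(v_j^{ij}-v_i\big),
 \qquad v_j^{ij}-v_i=Z^{ij}+d_j^{ij}-d_i .
\end{equation}
The term $Z^{ij}$ is the collective reward or punishment attached to a jump.

\begin{definition}[$\eps$-perfect equilibrium]
A public strategy is an \emph{$\eps$-perfect equilibrium} if
$B_{i\pi_i}\le\min_aB_{ia}+\eps$ for every occupied state $i$,
$dt\otimes\PP$-a.e.
\end{definition}

If Player~$n$ deviates to actions $\alpha(t)$, Dynkin's formula shows that her
cost changes by
\begin{equation}\label{eq:dev}
 \E\int_0^\infty e^{-\beta t}\big(B_{X_n\alpha(t)}-B_{X_n\pi_{X_n}}\big)\,dt ,
\end{equation}
where the expectation is taken under the deviation. By (A2), a deviation does
not change the null sets on bounded time intervals. Choosing for $\alpha(t)$ a
minimizer of $B$, we see that \emph{equilibria are exactly the $0$-perfect
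equilibria}. This deviation is Markov if $\pi$ is, so the Markov equilibria of
\cite{DGG} are included. In an $\eps$-perfect equilibrium, a deviation saves
at most $\eps$ in normalized cost.

There is always an equilibrium that depends only on $M(t)$ and is valid for
all initial states (cf.\ \cite{Fink}). Indeed, for such strategies $B$ is
continuous in $\pi$ and affine in $\alpha$, so the Kakutani--Fan--Glicksberg
theorem applies to the minimizers of $B$. We call it a \emph{stationary Markov
equilibrium}.

\subsection{Limits of Equilibrium Costs}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Then $\Lambda$ is not empty, and for every $\zeta>0$
there exist $N_0$, $\beta_0>0$ and $\eps_0>0$ with the following property. For
all $N\ge N_0$, all $\beta\in(0,\beta_0]$ and all initial states, every
$\eps_0$-perfect equilibrium, and in particular every equilibrium in public
strategies, satisfies
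\[
 \lambda_--\zeta\ \le\ \beta W(0)\ \le\ \lambda_++\zeta .
\]
\end{theorem}

By Lemma~\ref{lem:meet} below, the normalized cost of each individual player
is within $\beta\rho^{-2}$ of $\beta W(0)$. The theorem becomes a uniform
limit theorem under the usual uniqueness conditions.
\begin{itemize}
\item[(M)] $Q$ does not depend on $m$, and $c_{ia}(m)=\ell_{ia}+F_i(m)$ with
$(m-m')\cdot(F(m)-F(m'))\ge0$. Moreover, either this inequality is strict for
$m\ne m'$, or $a\mapsto H_{ia}(m,p)$ always has a single minimizer.
\end{itemize}

\begin{corollary}\label{cor:mono}
Assume (A1), (A2) and (M). Then $\Lambda$ is a single point. All
$\beta$-equilibria that start from $m_0$ have the same cost $V_\beta(m_0)$,
and one of them is deterministic. Moreover
\[
 \lim_{N\to\infty}\ \sup\ \big|\beta W(0)-\beta V_\beta(M(0))\big|=0,
\]
where the supremum is over all $\beta\in(0,1]$, all initial states and all
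equilibria in public strategies.
\end{corollary}

\subsection{Proofs}

\subsubsection{Individual and collective incentives}

The collective part $W$ may vary over a range of order $1/\beta$. The
individual part is bounded.

\begin{lemma}\label{lem:meet}
For every public strategy and every history, $|v_i-v_j|\le\rho^{-2}$ and
$|d_i|\le\rho^{-2}$.
\end{lemma}

\begin{proof}
Follow two players who are in the occupied states $i$ and $j$, until the first
time $\tau$ at which they are in the same state. Their continuation costs are
then equal, so $v_i-v_j=\E\int_0^\tau e^{-\beta t}(c_{X_1}-c_{X_2})\,dt$. The
forced clocks give $\PP(\tau>t)\le(1-\rho^2)^{\lfloor t\rfloor}$, hence
$\E\tau\le\rho^{-2}$. Finally, $W$ is an average of the $v_i$.
\end{proof}

The next lemma is the main step. It only asks that $W$ start close to one end
of its range, however long this range is.

\begin{lemma}\label{lem:key}
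Let $N\to\infty$, $\beta_N\to\beta\in[0,\infty)$ and $\eps_N\to0$, and let
$\pi^N$ be $\eps_N$-perfect equilibria. Suppose that there are a constant $K$,
numbers $w_N$ and a sign such that $Y=\pm(W-w_N)$ satisfies $Y(0)\le K$ and,
almost surely, $Y(t)\ge0$ for all $t$. Let $m^N$ solve $\dot m^N=b(m^N,\pi^N)$
with $m^N(0)=M(0)$.

Then $M-m^N\to0$ in probability, locally uniformly in time, and every limit in
law of the random flows $(m^N,\pi^N)$ satisfies \eqref{eq:B} for the rate
$\beta$.
\end{lemma}

\begin{proof}
The martingale $M-\int b(M,\pi^N)\,dt$ has expected quadratic variation at
most $CT/N$ on $[0,T]$. The inequalities of Doob and Gronwall give the first
assertion. Below, ``in measure'' refers to $dt\otimes\PP$ on bounded time
intervals. By the forced clocks, $NM_k(t)$ dominates a binomial variable with
parameters $N$ and $\rho(t\wedge1)$. Hence $n_{kl}\to\infty$ in measure for
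$(k,l)\in\Gamma$, and $N\,\PP(M_k(t)=0)\to0$ uniformly in $t\ge s$, for every
$s>0$.

\textbf{The jumps of $W$ vanish.} By \eqref{eq:Wd}, $|\calL Y|\le1$. In
particular $\E Y(t)\le K+t$. Let $\varphi(z)=e^{-z}-1+z\ge0$. Dropping the
non-negative term that comes from the signal, we get
\[
 \calL e^{-Y}\ \ge\ -e^{-Y}\calL Y+e^{-Y}\sum_{(k,l)}n_{kl}\,\varphi(\pm Z^{kl}).
\]
Since $0\le e^{-Y}\le1$, this yields
\[
 \E\int_0^Te^{-Y}\sum_{(k,l)}n_{kl}\,\varphi(\pm Z^{kl})\,dt\le1+T .
\]
As $Y$ is bounded in $L^1$ on $[0,T]$ and $n_{kl}\to\infty$ in measure,
$Z^{kl}\to0$ in measure.

\textbf{The jumps of $d$ vanish.} If $M_i>0$, then $\calL d_i$ is bounded
uniformly in $N$, by \eqref{eq:Wd} and Lemma~\ref{lem:meet}. If $M_i=0$, then
$d_i$ remains zero until a player jumps, so $|\calL d_i|\le CN$. This second
case contributes $o(1)$ to $\E\int_s^T|\calL d_i|\,dt$ when $s>0$. Now
\[
 \calL(d_i^2)\ \ge\ 2d_i\,\calL d_i+\sum_{(k,l)}n_{kl}\,(\Delta^{kl}d_i)^2 .
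\]
Therefore $\E\int_s^T\sum n_{kl}(\Delta^{kl}d_i)^2dt$ is bounded uniformly in
$N$, and $\Delta^{kl}d_i\to0$ in measure.

\textbf{Identification of $d$.} Let $Q^\pi$, $c^\pi$, $\bar c$, $\Phi$ and $p$
now refer to the flow $(m^N,\pi^N)$ and to the rate $\beta$. By the previous
step, \eqref{eq:Wd} becomes
\[
 \calL d=\beta d-c^\pi-Q^\pi d+\bar c\one+r,\qquad
 \E\int_s^T|r|\,dt\to0\quad(0<s<T).
\]
Dynkin's formula for $u\mapsto e^{-\beta(u-t)}\Phi(t,u)d(u)$ gives, for $T>t$,
\[
 d(t)=\E\Big[\int_t^Te^{-\beta(u-t)}\Phi(t,u)\big(c^\pi-\bar c\one-r\big)du
 +e^{-\beta(T-t)}\Phi(t,T)d(T)\ \Big|\ \calH_t\Big].
\]
We compare with \eqref{eq:p}, use \eqref{eq:doeblin}, and let $N\to\infty$ and
then $T\to\infty$. For each $t>0$,
\begin{equation}\label{eq:dp}
 \E\,\osc\big(d(t)-\E[p(t)\mid\calH_t]\big)\to0 .
\end{equation}

\textbf{Optimality.} By \eqref{eq:bracket} and the first two steps,
$\sup_\alpha|B_{i\alpha}-H_{i\alpha}(m^N,d)|\to0$ in measure. So the bounded
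quantity $H_{i\pi^N_i}(m^N,d)-\min_aH_{ia}(m^N,d)$ tends to zero in measure.
Consider the left side of \eqref{eq:closed} for the flow $(m^N,\pi^N)$. The
variables $g$, $m^N(u)$ and $\pi^N(u)$ are $\calH_u$-measurable, and $H$ is
affine in $p$. By \eqref{eq:dp}, we may replace $p(u)$ by $d(u)$ with an error
$o(1)$. The upper limit of this left side is thus non-positive, and
\eqref{eq:closed} holds for every limit in law.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Consider $\eps_N$-perfect equilibria with $N\to\infty$, $\beta_N\to0$,
$\eps_N\to0$ and $\beta_NW(0)\to\lambda$. Such sequences exist, and it is
enough to prove that $\lambda\in\Lambda$. As $\Lambda$ is convex, it suffices
to find one stationary equilibrium of cost at most $\lambda$ and one of cost
at least $\lambda$.

\textbf{Restarting the game.} Let
$w_N=\inf_t\operatorname{ess\,inf}W(t)$, so that
$\limsup\beta_Nw_N\le\lambda$. At some time $t_N$, the event
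$\{W(t_N)\le w_N+1\}$ has positive probability. After almost every history in
this event, the continuation strategy is $\eps_N$-perfect and keeps
$W\ge w_N$ at all times, almost surely. We pick such a history and restart the
clock there. Lemma~\ref{lem:key} applies with $Y=W-w_N$, $K=1$ and $\beta=0$.
By \eqref{eq:Wd},
\[
 \E\int_0^T\bar c\,dt=\beta_N\E\int_0^TW\,dt+Y(0)-\E Y(T)
 \ \le\ T\beta_Nw_N+\beta_NT(1+T)+1 .
\]
Along a subsequence we obtain a random flow on $\R^+$ that satisfies
\eqref{eq:B} with $\beta=0$, and such that $\E\int_0^T\bar c\,dt\le\lambda T+1$
for all $T$.

\textbf{Making the flow stationary.} Shift this flow by an independent time,
uniform on $[0,T]$, and take a limit in law along a sequence $T\to\infty$. The
limit is shift-invariant, satisfies \eqref{eq:B} by Lemma~\ref{lem:local}, and
has $\E\int_0^1\bar c\,dt\le\lambda$. It extends to a stationary flow on $\R$.
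The extension satisfies \eqref{eq:closed} when $g$ depends on a bounded time
interval, hence for all $g$ by density. It is a stationary equilibrium of cost
at most $\lambda$.

For the other bound, take $w_N=\sup_t\operatorname{ess\,sup}W(t)$ and
$Y=w_N-W$. The same computation gives
$\E\int_0^T\bar c\,dt\ge T\beta_Nw_N-\beta_NT(1+T)-1$, and we obtain a
stationary equilibrium of cost at least $\lambda$. \qed

\subsubsection{Proof of Corollary~\ref{cor:mono}}

Uniqueness follows from the argument of Lasry and Lions. Let $(m,\pi)$ and
$(m',\pi')$ be independent equilibria, either both stationary or both
$\beta$-equilibria from $m_0$. Apply \eqref{eq:identity} to the first one with
$\pi^0=\pi'$ and $x=m'$. We take $T=1$ in the stationary case and $T=\infty$
otherwise, so that the boundary term has mean zero. By independence, $p$ may
again be replaced by $\bar p$, and the mean of the right side is non-negative.

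Now exchange the two equilibria and add. The left sides sum to
\[
 -\E\int_0^Te^{-\beta t}(m-m')\cdot(F(m)-F(m'))\,dt\le0,
\]
so all the terms vanish. If $F$ is strictly monotone, then $m=m'$. If
minimizers are unique, then $\pi=\pi'$, and again $m=m'$ (by
\eqref{eq:doeblin} in the stationary case). The vanishing of the mean of
\eqref{eq:identity} now says that the two costs are equal. Taking two
independent copies shows that $m$ is deterministic, and then $(m,\E\pi)$ is a
deterministic equilibrium.

Consider equilibria with $N_k\to\infty$, $\beta_k\to\beta\in[0,1]$ and initial
distributions $m_k\to m_0$. If $\beta=0$, their normalized costs tend to the
single point of $\Lambda$. If $\beta>0$, Lemma~\ref{lem:key} with $Y=W$ shows
that a $\beta$-equilibrium from $m_0$ exists, and that the normalized costs
tend to $\beta V_\beta(m_0)$. In both cases the limit depends only on
$(\beta,m_0)$.

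Apply this for fixed $k$, with the constant rate $\beta_k$. We find an
equilibrium with more than $k$ players whose initial distribution and
normalized cost are within $1/k$ of $m_k$ and $\beta_kV_{\beta_k}(m_k)$. The
costs along this second sequence have the same limit as along the first one.
Hence $\beta_kW(0)-\beta_kV_{\beta_k}(m_k)\to0$, and compactness gives the
result. \qed

\subsection{Noise Rules Out Cooperation in the Prisoner's Dilemma}
\label{sec:pd}

We add noise to the counter-example of \cite{DGG}. Let
$\calE=\calA=\{\sC,\sD\}$ and $0<\eta<1/2$. Each player revises her state at
rate $1$. Her new state is her action with probability $1-\eta$, and the other
state with probability $\eta$. The costs are $c_\sC(m)=1+2m_\sD$ and
$c_\sD(m)=2m_\sD$. General cooperation costs $1+\eta$, while
$\Lambda=\{2-\eta\}$. For $\eta=0$, cooperation is an equilibrium outcome when
$\beta<1$ and $N$ is large \cite{DGG}. For $\eta>0$, our method gives an
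explicit and exact statement.

\begin{proposition}\label{prop:pd}
If $N\ge4/\eta$, then for every $\beta>0$ the only equilibrium in public
strategies is to always play $\sD$.
\end{proposition}

\begin{proof}
Let $\gamma_i$ be the probability of action $\sC$ in state $i$, let
$\bar\gamma=\sum_iM_i\gamma_i$ and $r=1-2\eta$. The drift of
$\one_{\{X_n=\sC\}}$ is $\eta+r\gamma_{X_n}-\one_{\{X_n=\sC\}}$. Hence
\[
 (1+\beta)v_i=\mathrm{const}+\one_{\{i=\sC\}}-2M_\sC+e_i,
\]
where $e_i$ is the continuation cost for the running cost
$r(\gamma_{X_n}-2\bar\gamma)$. Always playing $\sD$ gives $e=0$ and is an
equilibrium, since $N>2$. In any equilibrium, \eqref{eq:bracket} gives for
occupied states
\begin{equation}\label{eq:pd}
 \gamma_\sC>0\ \Rightarrow\ e_\sD^{\sC\sD}\ge e_\sC+1-\tfrac2N,\qquad
 \gamma_\sD>0\ \Rightarrow\ e_\sC^{\sD\sC}\le e_\sD-1+\tfrac2N .
\end{equation}
Two players in different states meet at rate $1+\xi$, where
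$\xi=r(\gamma_\sD-\gamma_\sC)\in(-1,1)$. With $\tau$ their meeting time,
\begin{equation}\label{eq:half}
 e_\sD-e_\sC=\E\int_0^\tau e^{-\beta t}\xi\,dt
 \le\tfrac12\,\E\int_0^\tau(1+\xi)\,dt=\tfrac12 .
\end{equation}

Let $e_*$ be the essential infimum of $e_{X_n}$ over all players and times. By
(A2), it also bounds from below the values after a possible jump, a.e. Suppose
that $e_*<0$. Put $\theta=\frac12-\frac2N$, take $z>0$ small, and choose $n$
such that $U=(e_*+z-e_{X_n})^+$ is not almost surely zero at all times.

On $\{U>0\}$ we have $M_\sD\gamma_\sD=0$. Otherwise \eqref{eq:pd} and
\eqref{eq:half} would give $e_\sC^{\sD\sC}\le e_{X_n}-\theta<e_*$. So the
drift of $e_{X_n}$ is at most $\beta(e_*+z)+2rM_\sC\one_{\{\gamma_\sC>0\}}$.
If $\gamma_\sC>0$, the same two inequalities show that any jump $\sC\to\sD$
brings $e_{X_n}$ to at least $e_*+\theta$. These jumps occur at rate at least
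$N\eta M_\sC$. On $\{U>0\}$, the drift of $U$ is therefore at least
\[
 -\beta(e_*+z)+M_\sC\one_{\{\gamma_\sC>0\}}\big(N\eta(\theta-z)-2r\big).
\]
Since $N\eta\theta\ge2-2\eta>2r$, this exceeds $\beta z\ge\beta U$ for small
$z$. On $\{U=0\}$ the drift is non-negative. So $\E U$ grows exponentially,
which contradicts $U\le z$. Thus $e_*\ge0$, and
$0\le\sum_iM_ie_i(0)=-r\,\E\int_0^\infty e^{-\beta t}\bar\gamma\,dt$ forces
$\bar\gamma=0$ a.e.
\end{proof}

\section{The Best Mean Field Cost Is Reached}
\label{sec:best}

\subsection{Limit of the Best Equilibrium Cost}

We now assume that the population forgets its initial condition.
\begin{itemize}
\item[(A3)] As $t\to\infty$, $|m(t)-m'(t)|\to0$ uniformly over all pairs of
flows $(m,\pi)$ and $(m',\pi)$ on $\R^+$ with the same $\pi$.
\end{itemize}
By \eqref{eq:doeblin}, this holds whenever $Q$ does not depend on $m$. We call
a stationary equilibrium \emph{strict} if $\calA$ is finite, the flow is
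deterministic and constant, and $a\mapsto H_{ia}(m,p)$ has a single minimizer
for each $i$.

Fix arbitrary initial states for each $N$. Let $J_\eps(N,\beta)$ be the
infimum of the normalized costs of the $\eps$-perfect equilibria.

\begin{theorem}\label{thm:best}
Assume (A1), (A2) and (A3). Then
\[
 \lim_{\eps\downarrow0}\ \limsup_{N\to\infty}\ \limsup_{\beta\to0}\
 \big|J_\eps(N,\beta)-\lambda_-\big|=0 .
\]
If $\lambda_-$ is the cost of a strict stationary equilibrium, then also
\[
 \lim_{N\to\infty}\ \limsup_{\beta\to0}\ \big|J_0(N,\beta)-\lambda_-\big|=0 .
\]
\end{theorem}

The usual recipe, in which everybody copies the mean field strategy, is not
enough. Over a time of order $1/\beta$ the population makes many large
excursions, and the actions must be optimal during each of them. We use the
following construction instead.

\begin{proposition}\label{prop:build}
Assume (A1)--(A3). Let $\lambda\in\Lambda$ and $\eps>0$. For every large $N$
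there are $\beta_0>0$ and a function $U_0$ of the empirical distribution with
the following property. Let $\beta\le\beta_0$, let $W^*$ be the average
continuation cost of a stationary Markov equilibrium $\pi^*$, and let
\[
 \lambda+\eps\le\lambda'\le\beta\min W^*-\eps .
\]
Then, from any initial states, there is an $\eps$-perfect equilibrium with
$W(0)=\lambda'/\beta+U_0(M(0))$. It can be taken to be an exact equilibrium if
$\lambda$ is the cost of a strict stationary equilibrium.
\end{proposition}

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:best}}

The lower bounds on $J_\eps$ and $J_0$ come from Theorem~\ref{thm:main}. For
the upper bounds, let $\pi^*$ be a stationary Markov equilibrium. After one
unit of time, all players are in a given state with probability at least
$\rho^N$. Hence $\osc W^*\le\rho^{-N}$ for all $\beta$. If
$\beta\min W^*<\lambda_-+2\eps$, then $\pi^*$ itself has normalized cost at
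most $\lambda_-+3\eps$ for small $\beta$. Otherwise we apply
Proposition~\ref{prop:build} with $\lambda=\lambda_-$ and
$\lambda'=\lambda_-+\eps$. \qed

\subsubsection{Two lemmas}

We first replace a stationary equilibrium by a finite Markov chain. The error
is not small in every state, but it is small up to a term $G\theta$ with
$\theta$ small.

\begin{lemma}\label{lem:plan}
Let $\lambda\in\Lambda$ and $\delta\in(0,1)$. There is a constant $K_\delta$
such that the following holds for all small $h>0$. There is an irreducible
finite Markov chain $S$, with generator $G$ and total jump rate at most $1/h$.
There are functions of its state $\mu\in\calP(\calE)$,
$y\in[-1/\rho,1/\rho]^\calE$, $\bar\pi\in\calP(\calA)^\calE$ and $\theta\in\R$
such that:
\begin{itemize}
\item[(a)] $|\theta|$ and the jumps of $\mu$ are at most $K_\delta h$;
\item[(b)] $H_{i\bar\pi_i}(\mu,y)\le\min_aH_{ia}(\mu,y)+\delta$ for all $i$;
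\item[(c)] $|G\mu-b(\mu,\bar\pi)|
+|Gy+c^{\bar\pi}(\mu)+Q^{\bar\pi}(\mu)y-\bar c(\mu,\bar\pi)\one|
\le\delta+G\theta$;
\item[(d)] the stationary mean of $\bar c(\mu,\bar\pi)$ is at most
$\lambda+2\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a stationary equilibrium of cost $\lambda$. Partition
$\calP(\calE)\times[-1/\rho,1/\rho]^\calE$ into finitely many Borel cells of
diameter at most $h^2$, and let $s_t$ be the cell of $(m(t),\bar p(t))$. We
keep the cells of positive probability and choose a point $(\mu(s),y(s))$ in
each of them. With $\E_s=\E[\,\cdot\mid s_0=s]$, set
\[
 Gf(s)=\frac{\E_sf(s_h)-f(s)}h,\qquad
 \hat\pi(s)=\E_s\Big[\frac1h\int_0^h\pi(u)\,du\Big].
\]
The law of $s_0$ is invariant for $G$, and the jumps of $\mu$ are at most
$Ch$.

As $p$ is Lipschitz in time, $\bar p(u)$ is within $Ch$ of the bounded
martingale $\E[p(0)\mid\calF_u]$ for $0\le u\le h$. Orthogonality of
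martingale increments gives
\[
 \E_s|\bar p(u)-y(s)|^2\le V(s):=hG|y|^2(s)+Ch .
\]
Integrate $\dot m=b(m,\pi)$, \eqref{eq:pdot} and \eqref{eq:B} over $[0,h]$ and
apply $\E_s$. Under $\E_s$, $p(u)$ may be replaced by $\bar p(u)$. We find
that, with $\hat\pi$ in place of $\bar\pi$, both the left side of (c) and the
gap $H_{i\hat\pi_i}(\mu,y)-\min_aH_{ia}(\mu,y)$ are at most $C\sqrt V+o(1)$.
Here $o(1)$ is uniform in $s$ as $h\to0$.

Define $\bar\pi_i$ by moving to a minimizer the mass that $\hat\pi_i$ puts on
actions whose gap exceeds $\delta$. Then (b) holds. By Markov's inequality,
the mass moved is at most $(C\sqrt V+o(1))/\delta$. So the left side of (c)
and $|\bar c(\mu,\bar\pi)-\bar c(\mu,\hat\pi)|$ are both at most
\[
 \frac{C\sqrt V+o(1)}\delta\le\frac\delta2+\frac{o(1)}\delta+K'V
 \le\delta+K'hG|y|^2
\]
for small $h$, where $K'$ depends only on $\delta$ and on the game. This gives
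(a) and (c) with $\theta=K'h|y|^2$.

Under the law of $s_0$, the mean of $G\theta$ is zero and the mean of
$\bar c(\mu,\hat\pi)$ is $\lambda+o(1)$. So (d) holds for this law. As it
charges every state, the chain splits into closed irreducible classes, and (d)
holds for one of them.
\end{proof}

For a strict equilibrium we take instead a chain with one state,
$(\mu,y,\bar\pi)=(m,p,\pi)$ and $\theta=0$. The second lemma is a standard
converse Lyapunov construction.

\begin{lemma}\label{lem:lyap}
Under (A3), for every $\sigma>0$ there is a smooth function $\psi\ge0$ on
$\calP(\calE)^2$ such that, for all $m$, $m'$ and $\pi$,
\[
 \psi(m,m')\ge|m-m'|-2\sigma,\qquad
 \nabla\psi\cdot\big(b(m,\pi),b(m',\pi)\big)\le\sigma-\psi .
\]
\end{lemma}

\begin{proof}
Let $\psi_0(m,m')=\sup e^t(|m(t)-m'(t)|-\sigma)^+$. The supremum is over
$t\ge0$ and over flows that start from $m$ and $m'$ and have the same $\pi$.
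By (A3), only a bounded range of $t$ matters, so $\psi_0$ is Lipschitz. Along
such pairs of flows, $e^t\psi_0$ is non-increasing. Hence
$\nabla\psi_0\cdot(b,b)\le-\psi_0$ at interior points of differentiability,
that is, almost everywhere.

Put $\psi(x)=\int\psi_0((1-r)x+rz)\phi(z)\,dz$, where $\phi$ is a smooth
probability density with compact support in the interior of $\calP(\calE)^2$.
This function is smooth. As $\psi_0$ and $b$ are Lipschitz, it has both
properties for small $r>0$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:build}}

The parameters are chosen in the following order, each one depending on the
previous ones: $T$ large, $\sigma$ small, $\delta$ and $\gamma$ small, $N$
large, $h$ small, $\beta$ small. We take $\psi$ from Lemma~\ref{lem:lyap} and
the chain from Lemma~\ref{lem:plan}. Let $L=\sup|\nabla\psi|$, and let
$\omega$ be a modulus of continuity in $m$ for $c$ and $Q$.

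\textbf{The barrier.} Define
\[
 f(s,M)=\psi(M,\mu(s))-L\theta(s)-4\sigma,\qquad \Psi=e^{\gamma Nf}.
\]
A jump of a player changes $\gamma Nf$ by $O(\gamma)$, so it multiplies $\Psi$
by a factor in $[1/2,2]$. Let $\calL^\pi$ be the generator of $(S,M)$ when the
players use a rule $\pi(s,M)$. A Taylor expansion gives
\[
 \calL^{\bar\pi}\Psi=\gamma N\Psi\,\big[\nabla_1\psi\cdot b(M,\bar\pi)
 +\nabla_2\psi\cdot G\mu-LG\theta+O(\gamma+1/N)+o(1)\big].
\]
The constant in $O(\cdot)$ depends only on $\psi$ and on the game. The last
term tends to zero with $h$ for fixed $N$, by (a). By (c),
$\nabla_2\psi\cdot G\mu-LG\theta\le\nabla_2\psi\cdot b(\mu,\bar\pi)+L\delta$.
Lemma~\ref{lem:lyap} then yields
\begin{equation}\label{eq:barrier0}
 \calL^{\bar\pi}\Psi\le-\gamma N\Psi\,(f+2\sigma).
\end{equation}
The right side is always at most $e^{-2\gamma\sigma N}\le\delta$. Where
$\Psi>\delta$ we have $f\ge-\sigma$, and it is at most $-\gamma\sigma N\Psi$.

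\textbf{Admissible rules.} For an occupied state $i$, put
\[
 I_{i\alpha}=\sum_{j\ne i}Q_{ij\alpha}(M)\,\Delta^{ij}\Psi,\qquad
 B^0_{i\alpha}=c_{i\alpha}(M)+\sum_{j\ne i}Q_{ij\alpha}(M)\big(d_j^{ij}-d_i\big).
\]
By Lemma~\ref{lem:meet}, the oscillation of $B^0$ in $\alpha$ is at most a
constant $C_0$, for every public strategy. Let $K=1+C_0/(\gamma\sigma)$. Since
$N$ is large,
\begin{equation}\label{eq:tube}
 |M-\mu|\le7\sigma\quad\text{on }\{\Psi\le2K\}.
\end{equation}
We call a rule $\pi(s,M)$ \emph{admissible} if, for every occupied state $i$,
\[
 \begin{cases}
 \pi_i=\bar\pi_i&\text{on }\{\Psi\le\delta\},\\
 I_{i\pi_i}\le I_{i\bar\pi_i}&\text{on }\{\delta<\Psi\le K\},\\
 I_{i\pi_i}\le I_{i\bar\pi_i}+C_0&\text{on }\{\Psi>K\}.
 \end{cases}
\]
We have
$\calL^\pi\Psi-\calL^{\bar\pi}\Psi=N\sum_iM_i(I_{i\pi_i}-I_{i\bar\pi_i})$. By
\eqref{eq:barrier0} and the choice of $K$, every admissible rule satisfies
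\begin{equation}\label{eq:barrier}
 \calL^\pi\Psi\le\delta-\gamma\sigma\delta N\,\one_{\{\Psi>\delta\}} .
\end{equation}
Let $\chi(s)$ solve the Poisson equation that makes
$\bar c(\mu,\bar\pi)+G\chi$ constant, and let $U=\Psi+\chi$. By (d),
\eqref{eq:tube} and \eqref{eq:barrier}, we have everywhere
\begin{equation}\label{eq:super}
 \bar c(M,\pi)+\calL^\pi U\le\lambda+3\delta+C\big(\sigma+\omega(7\sigma)\big)
 \le\lambda+\eps/2 .
\end{equation}

\textbf{The strategy.} Let $\widehat W=\lambda'/\beta+U$. For an admissible
rule $\pi$, define
\[
 \kappa=\frac{\beta\widehat W-\bar c(M,\pi)-\calL^\pi U}{W^*-\widehat W}.
\]
The function $U$ does not depend on $\beta$. For small $\beta$, the numerator
is bounded, and it is non-negative by \eqref{eq:super}. The denominator is at
least $\eps/(2\beta)$. So $0\le\kappa\le K''\beta$, where $K''$ does not
depend on $\beta$, $\lambda'$ or $\pi$.

The players use $\pi(S,M)$, and at rate $\kappa(S,M)$ they all switch to
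$\pi^*$ forever. The chain $S$ starts from a fixed state $s^0$. Both $S$ and
the switch are generated by thinning a public signal of rate $1+1/h$. By the
definition of $\kappa$,
\[
 \beta\widehat W=\bar c+\calL^\pi\widehat W+\kappa\,(W^*-\widehat W).
\]
This linear system characterizes the average continuation cost before the
switch. Thus $W=\widehat W$, which is the required value with
$U_0=U(s^0,\cdot)$. In particular $Z^{ij}=\Delta^{ij}\Psi$ and $B=B^0+I$.

The admissible rules form a non-empty product of compact convex sets. The
values $v$ solve a finite linear system and are continuous in $\pi$. By the
Kakutani--Fan--Glicksberg theorem, there is an admissible $\pi$ such that each
$\pi_i(s,M)$ minimizes $B_{i\alpha}$ among the admissible choices of $\alpha$.
We fix this rule. It remains to show that the constraints cost the players at
most $\eps$.

\textbf{The individual part is close to $y$.} Start before the switch from a
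point where $\Psi\le2K$, and follow two players in states $i$ and $j$. Stop at
the time $\tau$ when they meet, when the switch occurs, or at $T$, whichever
comes first. The process
\[
 \big(v_{X_1}-v_{X_2}\big)-\big(y_{X_1}(S)-y_{X_2}(S)\big)
\]
is bounded by $C$ and vanishes when the players meet. The drift of the first
difference is $c_{X_2}-c_{X_1}$ up to an error $C\beta$. By (c) and
\eqref{eq:tube}, the drift of the second one is $c_{X_2}-c_{X_1}$ up to an
error
\[
 2(\delta+G\theta)+C\omega(7\sigma)+C\one_{\{\Psi>\delta\}} .
\]
By (a), $\E\int_0^\tau G\theta\,dt\le2K_\delta h$. By \eqref{eq:barrier}, the
expected time spent in $\{\Psi>\delta\}$ before $\tau$ is at most
$(2K+\delta T)/(\gamma\sigma\delta N)$. Hence $|v_i-v_j-y_i+y_j|$ is at most
\[
 C\Big[(1-\rho^2)^{\lfloor T\rfloor}+T\big(\omega(7\sigma)+\delta\big)
 +\frac{2K+\delta T}{\gamma\sigma\delta N}+K_\delta h+(1+K'')\beta T\Big].
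\]
With our order of choices, this is as small as we wish. A point with
$\Psi\le K$ and its neighbors all have $\Psi\le2K$. Since
$d_i=\sum_jM_j(v_i-v_j)$, we conclude that
\[
 |B^0_{i\alpha}-H_{i\alpha}(\mu,y)|\le\zeta\quad\text{on }\{\Psi\le K\},
\]
for all $\alpha$ and all occupied $i$, with $\zeta$ as small as we wish. By
(b), $\bar\pi_i$ minimizes $B^0$ there up to $\delta+2\zeta$.

\textbf{Verification.} After the switch, $\pi^*$ is an equilibrium. Before the
switch there are three cases.
\begin{itemize}
\item On $\{\Psi>K\}$, an unconstrained minimizer of $B=B^0+I$ is admissible,
by the definition of $C_0$. So $\pi_i$ is optimal.
\item On $\{\delta<\Psi\le K\}$, a choice $\alpha$ that is not admissible has
$I_{i\alpha}>I_{i\bar\pi_i}$. So
$B_{i\alpha}\ge B_{i\bar\pi_i}-\delta-2\zeta\ge B_{i\pi_i}-\delta-2\zeta$.
\item On $\{\Psi\le\delta\}$, we have $|I|\le C\delta$. So $\pi_i=\bar\pi_i$
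is optimal up to $C\delta+2\zeta$.
\end{itemize}
The strategy is thus $\eps$-perfect. In the strict case, take $\zeta$ and
$\delta$ small compared with the gaps between the best and the second best
actions for $H(\mu,y)$. Then $\bar\pi_i$ exactly minimizes $B^0$ in the second
case and $B$ in the third, and the strategy is $0$-perfect. \qed

\subsection{Equilibrium Trajectories May Not Be Mean Field Equilibria}

Theorem~\ref{thm:main} cannot be extended from costs to trajectories. When $W$
is far from both ends of its range, collective incentives are available again.

Take the dynamics of Section~\ref{sec:pd} with $\eta=1/10$, and the costs
$c_\sC(m)=8m_\sD$ and $c_\sD(m)=1+4m_\sD$. This is a coordination game of the
kind studied in \cite{MM95}, with $\bar c=9m_\sD-4m_\sD^2$. Always playing
$\sC$ is a strict stationary equilibrium, of cost $0.86$.

Always playing $\sD$ is a stationary Markov equilibrium for large $N$ and
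small $\beta$. Indeed, under this strategy, the extra cost to a player of
being in $\sC$ rather than in $\sD$ is at least
\[
 \int_0^\infty e^{-(1+\beta)t}\big(3.6\,(1-e^{-t})-1\big)\,dt-O(1/N),
\]
which tends to $0.8$. The normalized cost of this equilibrium tends to $4.86$.
Fix a large $N$. For small $\beta$, Proposition~\ref{prop:build} provides from
any states an exact equilibrium with any prescribed value of $\beta W$ in
$[3,4.1]$. It can be chosen measurably in this value, because the fixed points
in the proof have a closed graph.

Now let every player choose her current state as her action. The players are
then independent, the total number $P(t)$ of jumps is a Poisson process of
rate $N\eta$, and the long-run average of $\bar c$ is $\bar c_N=7/2-1/N$. Let
$K>16\rho^{-2}$ and define a promised cost $w$ by
\[
 dw=(\beta w-\bar c)\,dt+K\,(dP-N\eta\,dt),\qquad\beta w(0)=\bar c_N .
\]
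At the time $\tau$ when $\beta w$ leaves $(3,4)$, the players move to an
equilibrium with $W=w(\tau)$. Up to $\tau$, $w$ is bounded and
$e^{-\beta t}w+\int_0^te^{-\beta u}\bar c\,du$ is a martingale. So $W=w$ and
$Z^{ij}=K$. The costs lie in $[0,8]$, so Lemma~\ref{lem:meet} gives
$v_j^{ij}-v_i>0$. It is thus optimal to jump as slowly as possible, and we
have an exact equilibrium.

For $t\le\tau$,
\[
 e^{-\beta t}\big(\beta w(t)-\bar c_N\big)
 =\beta\int_0^te^{-\beta u}(\bar c_N-\bar c)\,du
 +\beta K\int_0^te^{-\beta u}(dP-N\eta\,du).
\]
As $\beta\to0$, the right side tends to zero in probability, uniformly in $t$,
by the ergodic theorem and Doob's inequality. Hence $\beta\tau\to\infty$ in
probability. During a period whose discounted weight tends to one, the
population fluctuates around $(1/2,1/2)$ and about half of the players choose
$\sC$. Yet against this flow $c_\sC=4>3=c_\sD$, and the only best response is
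$\sD$.

\section{Finite Horizon and Ergodic Cases}
\label{sec:finite}

The discount rate plays almost no role in the proof of
Theorem~\ref{thm:main}, and the result extends to undiscounted costs.

\begin{theorem}\label{thm:undisc}
Assume (A1) and (A2). For every $\zeta>0$ there are $N_0$ and $T_0$ such that,
for all $N\ge N_0$, the following numbers are within $\zeta$ of $\Lambda$:
\begin{itemize}
\item[(i)] the cost per player and per unit of time of any equilibrium in
public strategies of the game with horizon $T\ge T_0$ and no terminal cost;
\item[(ii)] the cost of any symmetric stationary Markov equilibrium of the
game with long-run average cost.
\end{itemize}
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:key} takes place on bounded time intervals. It
uses Lemma~\ref{lem:meet}, the equation for $d$, and the optimality of $\pi$
for $B$. About $Y$, it uses only that $Y\ge0$, that $Y(0)$ and $\calL Y$ are
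bounded, and that $\Delta^{kl}Y=\pm Z^{kl}$.

(i) Lemma~\ref{lem:meet}, \eqref{eq:Wd} and \eqref{eq:dev} hold up to time $T$
with $\beta=0$. Suppose that $W(0)/T\to\lambda$ with $N,T\to\infty$, and fix
$\lambda'>\lambda$. Let $w$ be the essential infimum of $W(t)-\lambda'(T-t)$
over times and histories. Taking $t=0$ shows that $w\to-\infty$. Since
$0\le W(t)\le T-t$, the time that remains after a history within $1$ of the
infimum tends to infinity. Restart from such a history, with
$Y=W-\lambda'(T-t)-w$. Then $\calL Y=\lambda'-\bar c$, so
$\E\int_0^u\bar c\,dt\le\lambda'u+1$ for each fixed $u$. As in the proof of
Theorem~\ref{thm:main}, we get $\lambda_-\le\lambda'$. The supremum gives
$\lambda_+\ge\lambda'$ for each $\lambda'<\lambda$ in the same way.

(ii) The finite chain $(X_1,M)$ is irreducible. Let $\lambda_N$ be its average
cost and let $v$ solve its Poisson equation. Then $\calL W=\lambda_N-\bar c$,
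while Lemma~\ref{lem:meet} and the equation for $d$ hold with $\beta=0$. The
chain remains irreducible under any stationary deviation, so the time average
of \eqref{eq:dev} shows that $\pi$ minimizes $B$ everywhere. We start from a
minimum of $W$, then from a maximum, and conclude as before.
\end{proof}

Under (M), these costs converge to the unique mean field cost. The proof is
unchanged if the running costs of the $N$-player game differ from $c$ by a
uniform $o(1)$. This covers the convention of \cite{CZ24}, where the cost
depends on the distribution of the other players only.

\section{Synchronous Players}
\label{sec:sync}

The two timings studied in \cite{DGG} behave differently for patient players.
We recall a classical computation \cite{AMP91}, which shows that
Theorem~\ref{thm:main} is false for synchronous games.

Play the prisoner's dilemma of Section~\ref{sec:pd} in discrete time, with
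$\eta<1/3$, $N\ge3$ and a discount factor $\delta$. All players revise their
states in every period. The only mean field equilibrium is to defect, and its
long-run cost is $2-\eta$. Let the players choose $\sC$. Whenever all $N$ of
them have landed in state $\sD$, they switch to $\sD$ forever with a public
probability. This probability is chosen so that the event raises their
expected discounted cost by $\eta^{1-N}$.

The event has probability $\eta^N$, so the punishment costs $\eta$ per period.
The required switching probability is then
$\eta^{1-N}(1-\delta)/(\delta(1-3\eta))$, which is less than one for $\delta$
close to one. A single defection saves less than $1-2\eta$ in the next period.
It raises the probability of the event by $\eta^{N-1}(1-2\eta)$, which costs
$1-2\eta$. So this is an equilibrium, and its normalized cost tends to
$1+2\eta<2-\eta$ as $\delta\to1$.

Thus synchronous players cooperate, however numerous they are, if they are
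patient enough. By Proposition~\ref{prop:pd}, asynchronous players never do
when $N\ge4/\eta$. The punishment above rests on a very rare event that occurs
in one step. In continuous time such an event builds up jump by jump, in view
of all the players.

\section{Conclusions}

For finite-state games with noise in continuous time, the mean field game
bounds the costs of all symmetric equilibria in public strategies, however
patient the players are. Under (A3), it also gives the limit of the best cost
of $\eps$-perfect equilibria, and of exact equilibria in the strict case. The
counter-example of \cite{DGG} and the examples above show that the noise, the
asynchronous moves and the restriction to costs cannot simply be dropped.

Several questions remain. We have not determined the limit of the worst
equilibrium cost, for which $\lambda_+$ is only an upper bound. Apart from
Proposition~\ref{prop:pd}, our results give no explicit value of $N_0$.
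Finally, Lemma~\ref{lem:meet} uses the fact that two players in the same state
are treated alike. Strategies that depend on the identity or on the private
past of a player are not covered.

\end{document}
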